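# DEPTH-INDEPENDENT LEARNING GUARANTEES FOR NON-BACKTRACKING GRAPH CONVOLUTIONAL NETWORKS ON THE SPARSE STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training guarantees for nonlinear graph convolutional networks (GCNs) on the stochastic block model have mostly concerned shallow networks on graphs of growing degree. At constant degree, optimal classification requires depth, and a small error in each layer can be amplified until it destroys the prediction. We prove that trained non-backtracking GCNs with finite-precision features do not suffer from this amplification. For any number of communities, stochastic gradient descent on a single graph, applied one layer at a time, comes within $\epsilon$ of every local algorithm whose label rate is smaller by $\epsilon$. The width and the number of steps per layer are polynomial in $1/\epsilon$ and independent of the depth. Every stationary point of the regularized training loss has the same guarantee. For two symmetric communities, logarithmic depth comes within $\epsilon$ of the best possible estimator, at every signal-to-noise ratio. The proof shows that a few revealed labels compensate exactly for the error of a layer, and that one small allowance of labels serves all layers at once.

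## 1 INTRODUCTION

A basic difficulty in the theory of deep learning is that errors compose. If every layer is learned approximately, the usual bound on the output error grows exponentially with the depth, and so do the width and training time needed to control it. It is therefore useful to find natural data distributions on which deep networks provably learn at a cost per layer that does not depend on their depth.

Lu (2022) proposed random graph models as a setting for deep learning guarantees. He showed that a two-layer GCN, which takes the revealed labels as input and is trained by coordinate descent, learns a two-community stochastic block model (SBM) whose degrees have order $\log^3 n$. He asked for extensions to constant degree, to more blocks, and to overlapping communities. Constant degree changes the nature of the problem. Neighborhood counts do not concentrate, perfect accuracy is impossible, and the best local algorithm is the nonlinear recursion known as belief propagation (BP).

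We give a learning guarantee at constant degree, for any number of blocks, whose accuracy matches BP. Its main idea uses the labels-as-input design of Lu's model. We do not show that the trained features stay close to the messages of BP. We show that they are *at least as informative* as the messages that BP would compute from slightly fewer labels. This comparison is exact, so it can be repeated through any number of layers.

### 1.1 Graph neural networks and belief propagation

The GCN is due to Kipf & Welling (2017). Chen et al. (2019) built networks on the non-backtracking operator of Krzakala et al. (2013) and found experimentally that they compete with BP. Training message passing one stage at a time goes back at least to Ross et al. (2011).

On the theoretical side, Wang & Wang (2024) study exact recovery by shallow GCNs at growing degree, and Duranthon & Zdeborová (2025) analyze linear GCNs by methods of statistical physics. Baranwal et al. (2023) and Baranwal (2026) work at constant degree, with prescribed weights. The closest training result is that of Karan et al. (2024), who prove that layerwise gradient descent learns approximate message passing for compressed sensing. Their proof uses Gaussian state evolution, which is unavailable at constant degree.

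Kanade et al. (2014) showed that revealed labels let local algorithms succeed below the Kesten–Stigum threshold when there are many communities. They conjectured that local algorithms are optimal for two communities. Yu & Polyanskiy (2022) proved this by comparing channels, following Evans et al. (2000). Our Theorem 4.4 is a quantitative version of their argument. Jain et al. (2019) determined how close quantized BP comes to the reconstruction threshold for binary broadcasting. Revealing a few extra labels is a familiar device for reducing correlations (Montanari, 2008), whereas we use it to cancel training error.

To our knowledge, no earlier result shows that a trained network of polynomial size matches BP at constant degree.

## 2 MAIN RESULTS

**Assumption 2.1** (Sparse stochastic block model)**.** *The $n$ vertices have independent labels $\ell(x)\in[k]$ with law $\pi$, where $k\ge2$. Vertices with labels $i,j$ are joined independently with probability $Q_{ij}/n$, where $Q$ is symmetric. For some constant $K$, all $\pi_i\ge 1/K$ and all $Q_{ij}\in[1/K,K]$. Each label is revealed independently with probability $\lambda\in(0,1)$.*

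This allows unequal sizes and heterophily. It also allows overlapping communities in the sense of Abbe & Sandon (2015), where a label is a set of memberships. The learner does not know $\pi$ or $Q$. Constants $C,c>0$ depend only on $k$ and $K$, unless stated otherwise.

The *accuracy* of a classifier is the fraction of unrevealed vertices that it labels correctly. Let $\mathrm{acc}_L(\lambda)$ be the limiting accuracy, as $n\to\infty$, of the best rule that knows the model and sees the ball of radius $L$ with its revealed labels. It is attained by $L$ rounds of BP. Put $\mathrm{acc}_\infty=\sup_L\mathrm{acc}_L$.

Our network keeps a feature vector on each directed edge, with values in the grid $\Gamma=\{0,\frac1M,\dots,1\}^k$. If the label of $y$ is revealed, then $X^{(t)}_{y\to x}$ is the one-hot vector $e_{\ell(y)}$ in every layer. Otherwise $X^{(0)}_{y\to x}=0$, and for $1\le t\le L$,

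$$X^{(t)}_{y\to x}=\Big\lceil \mathrm{softmax}\Big(\beta_t+\frac1{\sqrt h}\sum_{w\sim y,\ w\ne x}\phi\big(\bar X^{(t-1)}_{w\to y}U_t\big)V_t\Big)\Big\rceil_M, \tag{1}$$

where

- $\phi$ is the ReLU, and $\bar X=(X,1)$;
- $\Theta_t=(U_t,V_t,\beta_t)$ are the trainable parameters, of shapes $(k+1)\times h$, $h\times k$ and $1\times k$;
- $\lceil\cdot\rceil_M$ rounds each coordinate up to a multiple of $1/M$.

The prediction $f_t(y)$ of layer $t$ at any vertex $y$ is the softmax in (1), unrounded and summed over all neighbors. Its loss is $\mathcal L_t(y)=-\log f_t(y)_{\ell(y)}$. The network classifies $y$ by the largest coordinate of $f_L(y)$.

We train by block coordinate descent. The entries of $U_t$ start as independent $N(0,1)$ variables, and $V_t,\beta_t$ start at zero. For $t=1,\dots,L$ in turn, we run stochastic gradient descent (SGD) on all of $\Theta_t$ with step size $T^{-1/2}$. Each step uses the loss $\mathcal L_t$ at a uniformly random revealed vertex. The number of steps is uniform in $\{0,\dots,T-1\}$. As in Lu (2022), the training labels are not masked from the input.

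**Theorem 2.2.** *Let $0<\epsilon<\lambda$ and $0<\delta<1$. There are integers*
$$M\le C\epsilon^{-2},\qquad L_0\le C\epsilon^{-4},\qquad T,h\le C\epsilon^{-O(k)}\delta^{-O(1)},$$
*depending only on $k,K,\epsilon,\delta$, with the following property. For every depth $L\ge1$ and all sufficiently large $n$, with probability at least $1-\delta$ the trained network has accuracy at least*
$$\mathrm{acc}_L(\lambda-\epsilon)-\epsilon .$$
*If $L\ge L_0$, then $\mathrm{acc}_L$ can be replaced by $\mathrm{acc}_\infty$.*

*Remark.* We assume nothing about the stability or uniqueness of BP fixed points, and the bounds are uniform across phase transitions. The function $\mathrm{acc}_\infty$ is a supremum of continuous nondecreasing functions, so it is left-continuous. Thus the guarantee tends to $\mathrm{acc}_\infty(\lambda)$ as $\epsilon\to0$, for every $\lambda$. Only the required graph size depends on $L$.

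The guarantee is not tied to one optimizer. Consider the joint objective

$$\sum_{t=1}^L\Big(\operatorname*{mean}_{x\text{ revealed}}\mathcal L_t(x)+\frac\alpha2\|\Theta_t-\Theta_t^{\rm init}\|^2\Big). \tag{2}$$

Rounding has derivative zero, so backpropagation gives $\Theta_t$ the gradient of the $t$-th term only. We call a point *stationary* if all these gradients vanish, allowing any value in $[0,1]$ for each occurrence of $\phi'(0)$. Such points exist, since one can minimize the terms in order.

**Theorem 2.3.** *There is $\alpha\ge c\epsilon^{O(k)}$ such that, in the setting of Theorem 2.2, with probability at least $1-\delta$ every stationary point of (2) satisfies the same accuracy bounds.*

The *two-community model* has $\pi=(\frac12,\frac12)$, $Q_{11}=Q_{22}=a$ and $Q_{12}=b$. For this model, let $\mathrm{acc}^*(\lambda)$ be the limit superior of the best expected accuracy of any estimator, with no restriction on locality or running time.

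**Corollary 2.4.** *In the two-community model, let $0<\epsilon<1$ and $L\ge\lambda^{-1}\log(1/\epsilon)$. Apply Theorem 2.2 or 2.3 with $\lambda\epsilon$ in place of $\epsilon$. Then the accuracy is at least $\mathrm{acc}^*(\lambda)-2\epsilon$.*

Edge features can be avoided by using random vertex features, in the spirit of Sato et al. (2021). Give each vertex an independent uniform color in $[q]$, and replace "$w\ne x$" in (1) by "$w$ and $x$ have different colors". Each vertex now stores one vector per color. A layer consists of a vertexwise map, one multiplication by the adjacency matrix $A$, and another vertexwise map.

**Corollary 2.5.** *With $q=\lceil C\epsilon^{-4}\rceil$, Theorems 2.2 and 2.3 hold for this vertex-based network, and hence so does Corollary 2.4.*

Two negative results put these statements in context. First, some change to Lu's architecture is necessary. That architecture reads its input matrix $X$ only through $(A+I)X$, whatever its depth and width.

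**Proposition 2.6.** *In the two-community model with $a\neq b$, there is $c=c(a,b,\lambda)>0$ such that every estimator determined by the graph and $(A+I)X$ has expected accuracy at most $\mathrm{acc}^*(\lambda)-c+o(1)$.*

Second, approximating the BP update to a fixed precision cannot give a guarantee at all depths.

**Proposition 2.7.** *For every $\epsilon>0$ there is a two-community model with $\lambda=\frac12$ and $\mathrm{acc}_1(\lambda)\ge1-\epsilon$ that has the following property. If any constant $\zeta>0$ is added to the log-odds in each BP update, then the limiting accuracy is at most $\frac12+\epsilon$ at all sufficiently large depths.*

The instability behind this proposition is well known; it is the reason that implementations of BP include a balancing field (Decelle et al., 2011).

## 3 PRELIMINARIES

Norms are Euclidean or Frobenius unless marked otherwise. In the *limiting tree*, the root has a label with law $\pi$. A vertex with label $i$ has independent $\mathrm{Poisson}(Q_{ij}\pi_j)$ numbers of children with each label $j$, and labels are revealed at rate $\lambda$. Write $d_i=\sum_jQ_{ij}\pi_j\le K$, and let $D$ be the degree of the root. For fixed $L$ we use two standard facts.

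**(a)** Choose a fixed number of uniformly random revealed (or unrevealed) vertices. Their labeled balls of radius $L$ converge in total variation to independent limiting trees with revealed (or unrevealed) roots (Mossel et al., 2015; Bordenave et al., 2018).

**(b)** The average of a function $\psi$ of the labeled ball over the revealed (or unrevealed) vertices converges in probability to its expectation on the tree, uniformly over all $\psi$ with $|\psi|\le1+D$.

To obtain (b), apply (a) to two vertices. This shows that the frequency of each of the countably many balls converges. The average degree also converges, so Scheffé's lemma with weights $1+D$ gives (b).

On a tree, $f_t(\text{root})$ does not depend on whether the root is revealed. This is why masking is unnecessary.

An *experiment* $W$ is a family $(W_j)_{j\in[k]}$ of distributions on a countable set, where $W_j$ is the law of an observation given the label $j$. We use the same letter for the observation. We write $W\succeq W'$ if $W'$ is a *garbling* of $W$, that is, the result of applying to $W$ a random map that does not use the label (Blackwell, 1953). Garbling cannot increase the optimal accuracy. We use two operations.

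- $R_\lambda W$ outputs the label, marked as revealed, with probability $\lambda$. Otherwise it outputs $W$.
- $SW$ generates the children of a vertex and outputs the multiset of independent observations $W$ of their labels.

Both operations preserve $\succeq$. A revealed label can be used to simulate $W$, so $R_\lambda W$ increases with $\lambda$, and
$$R_{\lambda}W\succeq R_{\lambda-\eta}R_\eta W\qquad(0\le\eta\le\lambda). \tag{3}$$

By Poisson thinning, the posterior $P$ of the label given $Y=SW$ satisfies
$$P_i\propto\pi_ie^{-d_i}\prod_{z\in Y}e^{g_i(z)},\qquad g_i(z)=\log\frac{\sum_jQ_{ij}\pi_jW_j(z)}{\sum_j\pi_jW_j(z)}\in[-\log K,\log K]. \tag{4}$$
We set $g_i(z)=0$ if $z$ never occurs.

Let $B_0^\lambda$ be the constant observation, and let $B^\lambda_{t+1}=SR_\lambda B^\lambda_t$. This is the tree of depth $t$, pruned below its revealed vertices. By the Markov property, its optimal accuracy is $\mathrm{acc}_t(\lambda)$.

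Now fix the parameters of the network. Let $W_t$ be the experiment given by the layer-$t$ feature that an unrevealed vertex sends to its parent. This feature is zero or has all coordinates positive, so it cannot be confused with a revealed label. The multiset entering layer $t$ is therefore
$$Y_t=SR_\lambda W_{t-1}.$$
With $P(Y_t)$ denoting its posterior, the *excess loss* of layer $t$ is
$$\mathcal E_t=\mathbb E\,\mathcal L_t-H(\ell\mid Y_t)=\mathbb E\,\mathrm{KL}\big(P(Y_t)\,\|\,f_t\big)\ge0 .$$
It compares the layer with the best use of its own input, and makes no reference to BP.

Section 4 shows that small excess losses imply near-optimal accuracy. Section 5 shows that training makes them small. Section 6 combines the two, and Section 7 lists open problems. The remaining proofs are in the appendix.

## 4 COMPARISON OF OUTPUTS

### 4.1 Absorption of errors

The key lemma turns an approximation in mean square into an exact comparison of experiments.

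**Lemma 4.1** (absorption)**.** *There is $c_0=c_0(k,K)\in(0,1]$ with the following property. Let $0<\eta<1$, let $Y=SW$ have posterior $P$, and let $Y'$ be a garbling of $Y$. If*
$$\mathbb E\|P-g(Y')\|^2\le c_0\eta^4$$
*for some function $g$, then $R_\eta Y'\succeq Y$.*

From $Y'$ we simulate a distribution that overshoots the law of $Y$ by a factor of at most $1+\eta$. When the label is revealed, we supply exactly the missing mass.

For $0<\eta<\lambda$, set
$$\kappa=\frac{c_0\eta^4}{8},\qquad M=\Big\lceil\sqrt{k/\kappa}\,\Big\rceil,\qquad L_0=\Big\lceil\frac1{c_0\eta^4}\Big\rceil. \tag{5}$$

**Theorem 4.2** (errors do not accumulate)**.** *Suppose that each of the last $m\ge1$ layers has excess loss at most $\kappa$. Then, whatever the earlier layers do, the accuracy of the network on the limiting tree is at least $\mathrm{acc}_m(\lambda-\eta)-\eta$.*

The cost in label rate is $\eta$ in total, not $\eta$ per layer, because different layers use labels from different levels of the tree.

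### 4.2 Sufficient depth

Applied to BP itself, the same lemma shows that a few labels can replace unlimited depth.

**Theorem 4.3.** *For $0<\eta<\lambda$, we have $\mathrm{acc}_{L_0}(\lambda)\ge\mathrm{acc}_\infty(\lambda-\eta)$.*

Let $\mathrm{acc}^+_L(\lambda)$ be the optimal accuracy on the tree when all labels at depth $L$ are also given.

**Theorem 4.4.** *In the two-community model, for all $a,b$ and $0<\lambda'\le\lambda$,*
$$\mathrm{acc}_L(\lambda')-\tfrac12\ \ge\ \frac{\lambda'}{\lambda}\big(1-(1-\lambda)^L\big)\big(\mathrm{acc}^+_L(\lambda)-\tfrac12\big).$$

*Remark.* Taking $\lambda'=\lambda$ shows that the boundary labels improve accuracy by at most $\frac12(1-\lambda)^L$, regardless of the degree and the signal strength.

## 5 DYNAMICS OF PARAMETERS

In this section we fix all earlier layers and omit the index $t$. By (4), the exact posterior given the input is additive over neighbors, even when the incoming features are inaccurate. Because the features lie on a grid, one layer can represent this posterior exactly. This is the purpose of rounding.

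**Lemma 5.1** (initialization)**.** *There is $\Lambda=CM^{5k+3}\ge 1$ such that the following holds with probability at least $1-C\Lambda^2/h$. We have $\|U^{\rm init}\|\le C\sqrt h$. Moreover, for every choice of the earlier layers there is $\omega^*=(V^*,\beta^*)$ with $\|\omega^*\|^2\le\Lambda$ and $\mathcal E(U^{\rm init},\omega^*)=0$.*

The dynamics then follow from an online-to-batch argument near initialization, as in Cao & Gu (2019).

**Theorem 5.2** (training one layer)**.** *For any fixed earlier layers, SGD on independent limiting trees returns a layer with $\mathcal E\le\kappa$, except with probability at most*
$$C\Big(\frac{\Lambda^2}{h}+\frac{T}{\sqrt h}+\frac{\Lambda}{\kappa\sqrt T}\Big).$$

**Theorem 5.3** (stationary points)**.** *Let $\alpha=\kappa/\Lambda$ and $h\ge C\alpha^{-4}$. With probability $1-o(1)$ over the labeled graph, at every stationary point of (2), every layer whose initialization satisfies Lemma 5.1 has $\mathcal E\le\kappa$.*

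## 6 LEARNING GUARANTEE

*Proof of Theorems 2.2 and 2.3.* Take $\eta=\epsilon/2$ in (5). Put $m=\min(L,L_0)$ and $\delta'=\delta/(2L_0)$. For a sufficiently large $C$, choose
$$T=\Big\lceil\Big(\frac{C\Lambda}{\kappa\delta'}\Big)^2\Big\rceil,\qquad h=\Big\lceil\Big(\frac{CT}{\delta'}\Big)^2\Big\rceil .$$
These have the stated sizes and do not depend on $L$.

Training uses at most $LT$ vertices. By fact (a), we may replace their balls by independent trees at a cost of $o(1)$ in probability. Given the earlier layers, Theorem 5.2 shows that a layer has excess loss above $\kappa$ with probability at most $\delta'$. Hence the last $m$ layers all have excess loss at most $\kappa$ with probability at least $1-\delta/2-o(1)$. By Lemma 5.1 and Theorem 5.3, the same statement holds simultaneously at all stationary points of (2).

By Theorem 4.2, the accuracy on the tree is then at least $\mathrm{acc}_m(\lambda-\eta)-\eta$. By fact (b), the accuracy on the graph differs from the accuracy on the tree by $o(1)$ in probability, uniformly over all parameters.

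If $L<L_0$, then $\mathrm{acc}_m(\lambda-\eta)\ge\mathrm{acc}_L(\lambda-\epsilon)$. If $L\ge L_0$, then Theorem 4.3 at rate $\lambda-\eta$ gives
$$\mathrm{acc}_m(\lambda-\eta)\ge\mathrm{acc}_\infty(\lambda-\epsilon)\ge\mathrm{acc}_L(\lambda-\epsilon).\qquad\square$$

*Proof of Corollary 2.4.* We first recall why $\mathrm{acc}^*\le\mathrm{acc}_L^+$ (Mossel et al., 2015; Kanade et al., 2014). Give the estimator all labels at distance at least $L$ from the target vertex. The posterior of the remaining labels is the tree posterior, reweighted by the factors for non-edges. The communities have sizes $n/2+o(n)$, so these factors contribute $e^{-(a+b)/2}+o(1)$ per vertex, whatever its label. The two posteriors therefore agree in the limit.

Theorem 4.4 with $\lambda'=(1-\epsilon)\lambda$ now gives
$$\mathrm{acc}_L(\lambda')\ge\tfrac12+(1-\epsilon)^2\big(\mathrm{acc}^+_L(\lambda)-\tfrac12\big)\ge\mathrm{acc}^*(\lambda)-\epsilon .$$
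The network loses at most a further $\lambda\epsilon$. $\square$

*Proof of Corollary 2.5.* Facts (a) and (b) hold with the colors as additional marks. We claim that, on the tree, the law of $X^{(t)}_{y\to x}$ given $\ell(y)$ does not depend on the colors of $x$ and $y$. This is clear for $t=0$. If it holds for $t-1$, then the features entering $y$ are independent of their senders' colors. So the color rule deletes each element of $Y_t$ independently with probability $1/q$, which proves the claim for $t$.

Thus $Y_t=SR_\lambda W_{t-1}$ as before, and $W_t$ is a garbling of $Y_t$. It equals $\lceil f_t\rceil_M$ except with probability at most $K/q$. The only change in the proofs is an extra term $kK/q$ in (6) below. This is at most $2\kappa$ for the stated $q$, so Lemma 4.1 still applies. $\square$

## 7 FUTURE DIRECTIONS

Our exponents are large and grow linearly with $k$. It would be valuable to obtain bounds polynomial in $k$, or narrow networks whose hidden weights move far from initialization. We also supervise every layer and exclude backtracking by design. Whether polynomial bounds hold with a single final loss, or for a network that must learn to cancel backtracking, remains open.

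Finally, the analysis needs the receptive field to be a tree. It does not cover depths beyond the tree-like radius, or models with many short cycles, such as the overlapping communities of Petti & Vempala (2018).

## A COMPARISON OF OUTPUTS

*Proof of Lemma 4.1.* Let $\mu_j$ be the law of $Y$ given $\ell=j$. The empty multiset has probability $\mu_j(\emptyset)=e^{-d_j}\ge e^{-K}$. By (4), $P_j\ge e^{-K}K^{-2D-1}$. Since $D$ is dominated by a $\mathrm{Poisson}(K)$ variable, $\sum_j\mathbb EP_j^{-2}\le C$.

Let $p(y,y')$ be the joint law of $(Y,Y')$. The posterior given $Y'$ is $P'=\mathbb E[P\mid Y']$, so $\mathbb E\|P-P'\|^2\le c_0\eta^4$. Call a pair $(y,y')$ *bad* if $P'_j(y')>(1+\eta/2)P_j(y)$ for some $j$. By the Markov and Cauchy–Schwarz inequalities,
$$p(\text{bad})\le\frac2\eta\sum_j\mathbb E\frac{|P'_j-P_j|}{P_j}\le C\sqrt{c_0}\,\eta .$$
Choose $c_0$ so small that $Kp(\text{bad})\le\eta e^{-K}/2$.

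Given $Y'$, draw $\tilde Y$ from $p(\cdot\mid Y')$. Output $\emptyset$ if $(\tilde Y,Y')$ is bad, and output $\tilde Y$ otherwise. This procedure does not use the label. Given $\ell=j$, the pair $(\tilde Y,Y')$ has law $p(y,y')P'_j(y')/\pi_j$. Since $\mu_j(y)=\sum_{y'}p(y,y')P_j(y)/\pi_j$, the law $\nu_j$ of the output satisfies
$$\nu_j(y)\le(1+\eta/2)\mu_j(y)+Kp(\text{bad})\,\mathbb 1[y=\emptyset]\le(1+\eta)\mu_j(y).$$
It follows that
$$\nu'_j=\frac{\mu_j-(1-\eta)\nu_j}{\eta}$$
is a probability distribution.

Now observe $R_\eta Y'$. If it reveals the label $j$, output a sample from $\nu'_j$. Otherwise run the procedure above. Given $\ell=j$, the result has law $\eta\nu'_j+(1-\eta)\nu_j=\mu_j$. $\square$

*Proof of Theorem 4.2.* Suppose that $\mathcal E_t\le\kappa$. Since $W_t=\lceil f_t\rceil_M$, Pinsker's inequality gives
$$\mathbb E\|P(Y_t)-W_t\|^2\le2\,\mathbb E\|P(Y_t)-f_t\|^2+\frac{2k}{M^2}\le6\kappa. \tag{6}$$
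As $8\kappa=c_0\eta^4$, Lemma 4.1 yields $R_\eta W_t\succeq Y_t$. Therefore, by (3),
$$Y_{t+1}=SR_\lambda W_t\succeq SR_{\lambda-\eta}R_\eta W_t\succeq SR_{\lambda-\eta}Y_t .$$
Every experiment dominates the constant one, so $Y_{L-m+1}\succeq B_1^{\lambda-\eta}$. Induction gives $Y_L\succeq B_m^{\lambda-\eta}$.

Hence the largest coordinate of $P(Y_L)$ is correct with probability at least $\mathrm{acc}_m(\lambda-\eta)$. Using $f_L$ in its place loses at most $\mathbb E\|P(Y_L)-f_L\|_1\le\sqrt{2\kappa}\le\eta$. $\square$

*Proof of Theorem 4.3.* Write $B_t=B_t^\lambda$. Truncation makes $B_t$ a function of $B_{t+1}$, so the posteriors $P^t$ form a martingale in the simplex. Thus $\sum_t\mathbb E\|P^{t+1}-P^t\|^2\le1$, and some $t<L_0$ has
$$\mathbb E\|P^{t+1}-P^t\|^2\le c_0\eta^4 .$$
Lemma 4.1 gives $R_\eta B_t\succeq B_{t+1}$. By (3),
$$B_{t+1}=SR_\lambda B_t\succeq SR_{\lambda-\eta}B_{t+1}.$$
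Consequently $B_{t+1}\succeq B_s^{\lambda-\eta}$ implies $B_{t+1}\succeq B_{s+1}^{\lambda-\eta}$. Starting from $s=0$, we obtain $B_{L_0}\succeq B_{t+1}\succeq B_s^{\lambda-\eta}$ for every $s$. $\square$

*Proof of Theorem 4.4.* Write the labels as $\pm1$. All experiments in this proof are symmetric, meaning that an involution of the outputs exchanges their two laws. Put $\xi_W=|\mathbb E[\ell\mid W]|$. The optimal accuracy of $W$ is $(1+\mathbb E\xi_W)/2$.

For $\rho\in[0,1]$, let $N_\rho W$ multiply the label by an independent sign of mean $\rho$ and then apply $W$. This multiplies $\xi_W$ by $\rho$. We use two known facts about symmetric experiments.

1. $W\succeq W'$ if and only if $\mathbb E(\xi_W-s)_+\ge\mathbb E(\xi_{W'}-s)_+$ for all $s\in[0,1]$ (Blackwell, 1953; Richardson & Urbanke, 2008, Chapter 4).
2. For conditionally independent observations, $(N_\rho W^1,\dots,N_\rho W^D)\succeq N_\rho(W^1,\dots,W^D)$. This is the stringy tree lemma (Evans et al., 2000; Yu & Polyanskiy, 2022, Theorem 8).

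In this model $D$ is independent of the label, and each child's label is its parent's label times an independent sign. So the second fact gives $SN_\rho W\succeq N_\rho SW$.

Put $\rho_t=\frac{\lambda'}\lambda(1-(1-\lambda)^t)$. This sequence increases, and $\rho_{t+1}=\lambda'+(1-\lambda)\rho_t$. We claim that
$$R_{\lambda'}N_{\rho_t}W\succeq N_{\rho_{t+1}}R_\lambda W. \tag{7}$$
We check the criterion in the first fact. For $s\ge\rho_{t+1}$, its right side is zero. For $s<\rho_{t+1}$, its left side minus its right side is
$$\lambda'(1-s)-\lambda(\rho_{t+1}-s)+(1-\lambda')\mathbb E(\rho_t\xi_W-s)_+-(1-\lambda)\mathbb E(\rho_{t+1}\xi_W-s)_+ .$$
Since $\lambda'\le\lambda$ and $\xi_W\le1$, this is at least
$$\lambda'-\lambda\rho_{t+1}-(1-\lambda)(\rho_{t+1}-\rho_t)=0,$$
which proves (7).

Let $B_0^+$ output the label, and let $B^+_{t+1}=SR_\lambda B_t^+$. Its optimal accuracy at depth $L$ is $\mathrm{acc}_L^+(\lambda)$. The relation $B_t^{\lambda'}\succeq N_{\rho_t}B_t^+$ holds for $t=0$, because $\rho_0=0$. If it holds for $t$, then
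$$B^{\lambda'}_{t+1}\succeq SR_{\lambda'}N_{\rho_t}B_t^+\succeq SN_{\rho_{t+1}}R_\lambda B_t^+\succeq N_{\rho_{t+1}}B^+_{t+1}.$$
Comparing accuracies at $t=L$ proves the theorem. $\square$

## B DYNAMICS OF PARAMETERS

The cross-entropy is convex and $\sqrt2$-Lipschitz in the logits. So the loss at a vertex of degree $D$ is convex in $\omega=(V,\beta)$, and
$$\|\nabla_\beta\mathcal L\|\le\sqrt2,\qquad\|\nabla_V\mathcal L\|\le\frac{CD\|U\|}{\sqrt h},\qquad\|\nabla_U\mathcal L\|\le\frac{CD\|V\|}{\sqrt h}. \tag{8}$$
The last bound is also a Lipschitz constant in $U$. Hence, if $\|U-U^{\rm init}\|\le1$ and $\|\omega^*\|^2\le\Lambda$,
$$\mathcal L(U,\omega^*)\le\mathcal L(U^{\rm init},\omega^*)+CD\sqrt{\Lambda/h}. \tag{9}$$

*Proof of Lemma 5.1.* Let $(u,u_0)$ be a standard Gaussian vector in $\mathbb R^k\times\mathbb R$. For $z,z'\in\Gamma$, set
$$G_{zz'}=\mathbb E\,\phi(u\cdot z+u_0)\,\phi(u\cdot z'+u_0).$$
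We first bound the least eigenvalue of $G$ from below. Take a unit vector $v\in\mathbb R^\Gamma$, and choose $z_0$ with $v_{z_0}^2\ge1/|\Gamma|$. Put $\tau=1/(4M|\Gamma|)$.

For $z\ne z_0$, the Gaussian variable $u\cdot(z-z_0)$ has standard deviation at least $1/M$. It therefore lies in $(-\tau,\tau)$ with probability at most $\tau M$. By a union bound and Chebyshev's inequality, with probability at least $1/2$,
$$|u\cdot z_0|\le2\sqrt k\quad\text{and}\quad|u\cdot(z-z_0)|\ge\tau\ \text{ for all }z\ne z_0 .$$

Fix such a $u$, and write $u_0=-u\cdot z_0+s$ with $|s|\le\tau$. The density of $u_0$ is at least $c$ on this interval. There, $\sum_zv_z\phi(u\cdot z+u_0)$ equals $v_{z_0}\phi(s)$ plus an affine function of $s$. The squared distance from $\phi$ to the affine functions in $L^2[-\tau,\tau]$ is $\tau^3/24$. Hence
$$v^\top Gv\ge c\tau^3/|\Gamma|\ge cM^{-4k-3}=:\gamma .$$

Let $\Phi$ be the matrix with rows $h^{-1/2}\phi(\bar zU^{\rm init})$, for $z\in\Gamma$. Then $\mathbb E\|\Phi\Phi^\top-G\|^2\le C|\Gamma|^2/h$. So, except with probability $CM^{10k+6}/h$, the least eigenvalue of $\Phi\Phi^\top$ is at least $\gamma/2$. Also $\|U^{\rm init}\|^2\le2(k+1)h$, except with probability $C/h$.

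On these events, take any earlier layers, and let $g$ be the $|\Gamma|\times k$ matrix given by (4) for the resulting input. Set
$$V^*=\Phi^\top(\Phi\Phi^\top)^{-1}g,\qquad\beta_i^*=\log\pi_i-d_i .$$
Then $\Phi V^*=g$, so the layer outputs the exact posterior. Moreover $\|\omega^*\|^2\le C|\Gamma|/\gamma\le CM^{5k+3}$. $\square$

*Proof of Theorem 5.2.* We may assume $h\ge T$, since otherwise the claim is vacuous. Condition on an initialization that satisfies Lemma 5.1. Let $(U^s,\omega^s)$ be the iterate after $s$ steps. Let $\mathcal L^s$ and $D_s$ be the loss and the degree of the sample used in the next step. Let $I_s$ be the indicator that $\|U^r-U^0\|\le1$ for all $r\le s$.

Put $\Sigma=T^{-1/2}\sum_{s<T}D_s$, so that $\mathbb E\Sigma^2\le CT$. If $I_s=1$, then (8) gives $\|V^r\|\le C\Sigma$ for all $r\le s$, and therefore
$$\|U^{s+1}-U^0\|\le C\Sigma^2/\sqrt h .$$
By induction and Markov's inequality, all the $I_s$ equal $1$ except with probability $CT/\sqrt h$.

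When $I_s=1$, convexity in $\omega$ together with (8) and (9) gives
$$\mathcal L^s(U^s,\omega^s)-\mathcal L^s(U^0,\omega^*)\le\frac{\sqrt T}2\big(\|\omega^s-\omega^*\|^2-\|\omega^{s+1}-\omega^*\|^2\big)+\frac{C(1+D_s)^2}{\sqrt T}+CD_s\sqrt{\frac\Lambda h}.$$
The indices with $I_s=1$ form an initial segment, so the first term telescopes when summed over them. The indicator $I_s$ is determined by the earlier samples. Given these samples, the left side has mean $\mathcal E(U^s,\omega^s)$. Since $\omega^0=0$, we obtain
$$\frac1T\sum_{s<T}\mathbb E\big[I_s\,\mathcal E(U^s,\omega^s)\big]\le\frac{\Lambda+C}{\sqrt T}+C\sqrt{\frac\Lambda h}\le\frac{C\Lambda}{\sqrt T}.$$
Excess losses are nonnegative, and the returned iterate is uniformly random. Markov's inequality completes the proof. $\square$

*Proof of Theorem 5.3.* With probability $1-o(1)$, the mean degree of the revealed vertices is at most $2K$. At a stationary point, (8) then gives
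$$\alpha\|\beta\|\le\sqrt2,\qquad\alpha\|V\|\le\frac{C\|U\|}{\sqrt h},\qquad\alpha\|U-U^{\rm init}\|\le\frac{C\|V\|}{\sqrt h}.$$
Combining the last two bounds,
$$\|U-U^{\rm init}\|\le\frac{C(\sqrt h+\|U-U^{\rm init}\|)}{\alpha^2h}.$$
For $h\ge C\alpha^{-4}$, this forces $\|U-U^{\rm init}\|\le1$, and hence $\|\omega\|\le C/\alpha$.

By convexity, $\omega$ minimizes its term of (2) with $U$ fixed. So the training loss at $(U,\omega)$ exceeds that at $(U,\omega^*)$ by at most $\alpha\Lambda/2=\kappa/2$.

At each vertex, both losses are functions of the labeled ball. They are bounded by $1+D$ times a constant that depends neither on $n$ nor on the earlier layers. Fact (b) therefore transfers the inequality to the tree, uniformly over stationary points. Together with (9), this yields
$$\mathcal E(U,\omega)\le\kappa/2+C\sqrt{\Lambda/h}+o(1)\le\kappa.\qquad\square$$

## C NEGATIVE RESULTS

Write the labels as $\pm1$. Put $d=(a+b)/2$, $\theta=(a-b)/(a+b)$ and $J(s)=2\operatorname{artanh}s$. In BP, the log-odds $r$ of a vertex is a sum over its children. A revealed child $y$ contributes $\ell(y)J(\theta)$. An unrevealed child contributes $F(r_y)$, where $F(r)=J(\theta\tanh(r/2))$.

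*Proof of Proposition 2.6.* Consider the tree on 13 vertices formed by the paths
$$x\,u\,u',\qquad x\,y\,y',\qquad y\,z\,w\,w',\qquad x\,p,\qquad x\,v_1v_2v_3v_4 .$$
We define two patterns of revealed labels. Both reveal $z,p,v_4$ as $-1$. Pattern I also reveals $u,y',w$ as $+1$. Pattern II instead reveals $u',y,w'$ as $+1$. No other label is revealed.

Every closed neighborhood has the same label counts in the two patterns, so $(A+I)X$ is the same. However, the log-odds at $x$ are
$$-J(\theta^4)<0\ \text{ in pattern I},\qquad J(\theta^2)-J(\theta^4)>0\ \text{ in pattern II}.$$

The expected number of components of this shape is at least $cn$. For one such component, condition on the graph and on all labels and reveal marks outside it. As in the proof of Corollary 2.4, the conditional law inside the component converges to the law on the tree. Both patterns thus have conditional probability bounded below, and the estimator gives the same answer at $x$ in both.

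Modify the estimator to follow the sign of the log-odds at $x$, on every such component that shows either pattern. This gains at least $cn-o(n)$ correct labels in expectation. The modified estimator has expected accuracy at most $\mathrm{acc}^*(\lambda)+o(1)$, and the claim follows. $\square$

*Proof of Proposition 2.7.* Fix $\chi=d\theta^2\ge2/\epsilon$ and take $d$ large, with $0<\theta\le\frac12$. By Chebyshev's inequality, a majority vote of the revealed neighbors errs with probability at most $2/\chi$. So $\mathrm{acc}_1\ge1-\epsilon$.

Every contribution has magnitude at most $J(\theta)\le\min(3\theta,\log3)$. Given the root label, the unbiased log-odds $r$ therefore has mean at most $3\chi$ in magnitude, by symmetry, and variance at most $9\chi$. Thus $\mathbb Er^2\le r_0^2:=9\chi^2+9\chi$ at every depth.

Let $r+\Delta$ be the biased log-odds at depth $t$. Then $\Delta=\zeta+\sum_y\gamma_y$, where $\gamma_y$ is the change in the contribution of the child $y$. Since $F$ is increasing, $0\le\gamma_y\le2J(\theta)$. Put $s_t=\mathbb E\Delta$, so that $s_1=\zeta$. Conditioning on the root label changes the mean of $\gamma_y$ by a factor in $[\frac12,\frac32]$.

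Because $F'(r)\ge\theta e^{-|r|}$,
$$F(r+\Delta)-F(r)\ge\Delta Z,\qquad Z=\theta\int_0^1e^{-|r+u\Delta|}\,du\ge\frac{\theta e^{-|r|}}{1+\Delta}.$$
Adding one child changes $r+u\Delta$ by at most $\log 3$, so it changes $Z$ by a factor of at most $3$. The Mecke formula for the Poisson process of children, applied given the root label, now yields $\mathbb E[\Delta Z]\ge s_t\,\mathbb EZ/6$.

With probability at least $\frac12$, both $|r|\le2r_0$ and $\Delta\le4s_t$. A vertex has $d/2$ unrevealed children on average. Hence
$$s_{t+1}\ge\frac d2\,\mathbb E[\Delta Z]\ge\frac{g\,s_t}{1+4s_t},\qquad g=\frac{\sqrt{d\chi}\,e^{-2r_0}}{24}.$$
For $g>1$, it follows that $\liminf_ts_t\ge(g-1)/4$, whatever $\zeta>0$ is. This bound tends to infinity with $d$.

Given the root label, $\Delta$ has mean at least $s_t/2$ and variance at most $5s_t$. Therefore
$$\mathbb P[r+\Delta\le0]\le\mathbb P[\Delta\le s_t/4]+\mathbb P[r\le-s_t/4]\le\frac{80}{s_t}+\frac{16r_0^2}{s_t^2}.$$
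For large $d$, this is at most $\epsilon$ for all sufficiently large $t$. Biased BP then answers $+1$ with probability at least $1-\epsilon$, so its accuracy is at most $\frac12+\epsilon$. $\square$

## D TABLE OF NOTATIONS

| Notation | Definition |
|---|---|
| $k,\pi,Q,K$ | number of communities, prior, connectivity matrix, bound on the parameters |
| $\lambda,\ \eta$ | label rate, and the part of it used to absorb errors |
| $L,h,M,T$ | depth, width, precision, bound on SGD steps per layer |
| $f_t,\ \mathcal L_t,\ \mathcal E_t$ | prediction, loss and excess loss of layer $t$ |
| $Y_t,\ W_t$ | input and output experiments of layer $t$ |
| $R_\lambda,\ S$ | revealing the label, and observing the children |
| $B_t^\lambda$ | the observation used by $t$ rounds of BP |
| $\mathrm{acc}_L,\ \mathrm{acc}_\infty,\ \mathrm{acc}^*$ | optimal accuracy at radius $L$, at any radius, and without restriction |
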